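\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[plain,noend]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dat}{y_{\mathrm{obs}}}

\title{A Short Proof that One Pseudo-Sample Suffices\\
in Approximate Bayesian Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a result of Bornn, Pillai, Smith and Woodard on the Markov chain
Monte Carlo version of approximate Bayesian computation (ABC): with the
uniform kernel, drawing one pseudo-sample per iteration is optimal up to a
factor of two. We derive their bound from a one-line inequality for the
acceptance probability and the classical variational formula for the
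asymptotic variance. The proof uses no convex order, no coupling and no
auxiliary Markov chain. By a separate argument we also prove the general
comparison theorem from which they deduced the bound, without the martingale
couplings on which it previously depended.
\end{abstract}

\section{Introduction}

Approximate Bayesian computation replaces evaluation of a likelihood by
simulation from the model. Write $\pi$ for the prior density of a parameter
$\theta\in\Theta$, $p(y|\theta)$ for the model, $\dat$ for the data and
$\eta$ for a summary statistic. Given a kernel $K\geq 0$, the aim is to
sample from
\[
\pi_K(\theta)\propto
\pi(\theta)\int K\big(\eta(\dat)-\eta(y)\big)\,p(y|\theta)\,dy .
\]
Algorithm~\ref{alg} does so with a proposal kernel $q$ and $M$ simulated data
sets, or \emph{pseudo-samples}, per iteration \citep{marjoram,AR}. We call its
transition kernel $Q_M$. If $q$ has no density, for instance because it has a
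holding probability, then Hastings ratios are read as Radon--Nikodym
derivatives, as in \citet{tierney}.

\begin{algorithm}[h]
Start from a pair $(\theta,T)$ with $T>0$\;
\For{$t=1$ to $n$}{
Draw $\theta'\sim q(\cdot|\theta)$, and then $y_1,\dots,y_M$ independently
from $p(\cdot|\theta')$\;
Put $T'=\pi(\theta')\frac1M\sum_{i=1}^M K(\eta(\dat)-\eta(y_i))$\;
Replace $(\theta,T)$ by $(\theta',T')$ with probability
$\min\big\{1,\frac{T'q(\theta|\theta')}{T\,q(\theta'|\theta)}\big\}$\;
Record $\theta^{(t)}=\theta$\;
}
\caption{ABC-MCMC with $M$ pseudo-samples\label{alg}}
\end{algorithm}

A larger $M$ gives a better chain but a more expensive iteration. The main
result of \citet[Proposition~4 and Corollary~5]{BPSW} limits the gain. For the
uniform kernel $K(\eta)=\mathbf 1_{\{\|\eta\|<\epsilon\}}$ and nonnegative
definite $Q_M$, asymptotic variances under $Q_1$ are at most $2M-1$ times
those under $Q_M$, so the choice $M=1$ at most doubles the running time.

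We give a direct proof of this result (Proposition~\ref{prop:main} and
Corollary~\ref{cor:time}). Call a pseudo-sample a \emph{hit} if its summary
lies within $\epsilon$ of $\eta(\dat)$. A proposal with $S'$ hits is accepted
with at most $S'$ times the probability that $Q_1$ gives to the same proposal
with one hit, and the mean of $S'$ is proportional to $M$. This compares the
Dirichlet forms of $Q_M$ and $Q_1$ on functions of $\theta$. No other
functions are needed, because the state of $Q_1$ is determined by $\theta$.

Earlier proofs deal with the different stationary distributions of $Q_1$ and
$Q_M$ by constructing further chains on a common space. \citet{BPSW} verify a
convex order between a Bernoulli variable and a binomial mixture, and then
apply a general comparison theorem, their Theorem~3. That theorem combines a
variance formula for lazy chains \citep{LR} with the ordering theorem of
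\citet{AV16}, whose proof embeds the two chains using a measurable version
\citep{LV} of the martingale coupling of \citet{strassen}. The simplest
earlier proof that we know is due to \citet{STL}, who treat arbitrary averages
of exchangeable estimators. They define a distribution on the parameter, all
$M$ weights and a random index, and build two new Metropolis--Hastings kernels
that are reversible for it. They identify the parameter coordinates of these
kernels with those of the original chains, compare the transition densities,
and finish with a lemma of \citet{ALV} that rests on the variational formula.
Our proof applies that formula to the original chains and dispenses with the
construction.

Several ingredients are borrowed. The use of the variational formula to
compare chains goes back to \citet{CPS}; see also \citet[Section~4]{AV16}.
\citet[Theorem~7]{AV15} noticed, in comparing a pseudo-marginal chain with the
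exact Metropolis--Hastings chain, that an inequality for functions of the
parameter alone can be enough. The fact that a move requires a hit underlies
the negative results of \citet{LL}, and the factor $M$ between average
acceptance rates is recorded in \citet[Remark~1]{STL}.

Although our proof bypasses Theorem~3 of \citet{BPSW}, we also prove that
theorem in full (Theorem~\ref{thm:cx}). Here the martingale coupling is
replaced by the fact that a maximum of convex functions is convex. In both
cases the contribution is the proof; the inequalities are known.

\section{Efficiency of ABC-MCMC}

Let $H$ be a Markov kernel that is reversible with respect to a probability
measure $\nu$, let $(X^{(t)})$ be its stationary chain, and let
$\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$. For
$f\in L^2(\nu)$, write $v(f)$ for the variance of $f$ under $\nu$, and put
\[
v(f,H)=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{t=1}^n f(X^{(t)}),
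\qquad
V(f,H)=\frac{v(f,H)+v(f)}{2}.
\]
The value $+\infty$ is allowed, and no ergodicity is assumed. Adding a
constant to $f$ changes none of these quantities, so we always take $f$ to
have mean zero. The \emph{Dirichlet form} of $H$ is
\[
\cE_H(g)=\langle g,(I-H)g\rangle
=\tfrac12\,\E\big[\{g(X^{(1)})-g(X^{(0)})\}^2\big],
\]
and $H$ is \emph{nonnegative definite} if $\langle g,Hg\rangle\geq0$ for all
$g\in L^2(\nu)$. Our only tool is the following standard formula, which we
prove so that the paper is self-contained.

\begin{lemma}\label{lem:var}
For every $f\in L^2(\nu)$ with mean zero,
\begin{equation}\label{eq:var}
V(f,H)=\sup_{g\in L^2(\nu)}\big\{2\langle f,g\rangle-\cE_H(g)\big\}.
\end{equation}
If $H$ is nonnegative definite, then $v(f)\leq v(f,H)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the spectral measure of $f$ for $H$. Then $v(f,H)$ is the
limit of $\int\sum_{|k|<n}(1-|k|/n)\lambda^{|k|}\,\sigma(d\lambda)$. The
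integrand tends to $(1+\lambda)/(1-\lambda)$, monotonically on $[0,1]$ and
boundedly on $[-1,0)$, so $V(f,H)=\int(1-\lambda)^{-1}\sigma(d\lambda)$. For
$s>0$ the operator $(1+s)I-H$ is positive and invertible, and completing the
square gives
\[
\sup_g\big\{2\langle f,g\rangle-\cE_H(g)-s\langle g,g\rangle\big\}
=\big\langle f,\{(1+s)I-H\}^{-1}f\big\rangle
=\int\frac{\sigma(d\lambda)}{1+s-\lambda}.
\]
The supremum over $s>0$ is \eqref{eq:var}. Choosing $g=f$ in \eqref{eq:var}
gives $v(f,H)\geq v(f)+2\langle f,Hf\rangle$, and hence the last claim.
\end{proof}

Algorithm~\ref{alg} is an example of a \emph{pseudo-marginal} algorithm, in
which the unnormalized density of a target $\mu$ at $x$ is replaced by a
nonnegative unbiased estimator $T_x$. Such an algorithm is a
Metropolis--Hastings chain on pairs $(x,T)$. It is reversible with respect to
the distribution under which $x\sim\mu$ and, given $x$, the variable $T$ has
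the size-biased law of $T_x$ \citep{AR}. In particular $T>0$ at stationarity.
We regard a function of $x$ as a function of the pair that ignores $T$.

We state the general comparison first. Write $U\leq_{cx}W$ if
$\E\phi(U)\leq\E\phi(W)$ for all convex $\phi:\mathbb R\to\mathbb R$. For
$0\leq\alpha<1$, let $W^{[\alpha]}$ equal $0$ with probability $\alpha$ and
$W/(1-\alpha)$ otherwise, the choice being independent of $W$.

\begin{thm}\label{thm:cx}
Let $H_1$ and $H_2$ be pseudo-marginal kernels with a common proposal $q$, a
common target $\mu$, and estimators $T_{1,x}$ and $T_{2,x}$. Suppose that
$0\leq\alpha<1$ and that $T_{1,x}\leq_{cx}T_{2,x}^{[\alpha]}$ for all $x$.
Then $V(f,H_1)\leq V(f,H_2)/(1-\alpha)$ for every $f\in L^2(\mu)$. If $H_2$
is nonnegative definite, then
\[
v(f,H_1)\leq\frac{1+\alpha}{1-\alpha}\,v(f,H_2).
\]
\end{thm}

\noindent The second assertion is Theorem~3 of \citet{BPSW}. For $\alpha=0$,
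the first is the variance ordering of \citet[Theorem~10(c)]{AV16}.

The main result is the following. Its proof opens Appendix~\ref{app:proofs}
and does not use Theorem~\ref{thm:cx}.

\begin{prop}\label{prop:main}
Let $K$ be the uniform kernel. Then $V(f,Q_1)\leq M\,V(f,Q_M)$ for every
$M\geq1$ and every $f\in L^2(\pi_K)$. If $Q_M$ is nonnegative definite, then
\begin{equation}\label{eq:main}
v(f,Q_1)\leq(2M-1)\,v(f,Q_M).
\end{equation}
\end{prop}

\noindent Inequality \eqref{eq:main} is Proposition~4 of \citet{BPSW}. The
form without the definiteness assumption is a case of Theorem~1 of
\citet{STL}.

As in \citet{BPSW}, we measure running time by charging one unit for each
pseudo-sample that a processor draws, until the Monte Carlo variance falls to
$\delta$. On one processor the time for $Q_M$ is $Mv(f,Q_M)/\delta$. On $M$
processors, one chain $Q_M$ that draws its pseudo-samples in parallel takes
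time $v(f,Q_M)/\delta$, while $M$ independent copies of $Q_1$ take time
$v(f,Q_1)/(M\delta)$. Since \eqref{eq:main} implies
$v(f,Q_1)\leq2Mv(f,Q_M)$, we obtain:

\begin{cor}\label{cor:time}
Let $K$ be the uniform kernel and let $Q_M$ be nonnegative definite. Replacing
$Q_M$ by $Q_1$ at most doubles the running time, whether on one processor or
on $M$ processors.
\end{cor}

\section{Discussion}

The proof of Proposition~\ref{prop:main} uses only two facts about the number
of hits: it is a nonnegative integer, and its mean is $M$ times the
probability of a hit. Its binomial law plays no part, so the same lines apply
to dependent pseudo-samples, such as antithetic ones. Nonnegative definiteness
enters only through $\langle f,Q_Mf\rangle\geq0$, that is, through the lag-one
autocovariance of the function being estimated.

The argument does rely on the uniform kernel, as does the statement in
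\citet{BPSW}. For other kernels the state of $Q_1$ is in general no longer
determined by $\theta$. The bound remains true, as \citet{STL} showed, and
Appendix~\ref{app:general} deduces this from Theorem~\ref{thm:cx} in a few
lines.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\tau(\theta)$ be the probability that a pseudo-sample drawn at $\theta$
is a hit. We have $T=\pi(\theta)S/M$, where $S$ is the number of hits, so we
may write the state of $Q_M$ as $(\theta,S)$. At stationarity
$\theta\sim\pi_K$ and $1\leq S\leq M$. Put
\[
\rho=\rho(\theta,\theta')
=\frac{\pi(\theta')q(\theta|\theta')}{\pi(\theta)q(\theta'|\theta)}.
\]
A proposal $(\theta',S')$ is accepted with probability
\begin{equation}\label{eq:key}
\min\{1,\rho S'/S\}\;\leq\;S'\min\{1,\rho\}.
\end{equation}
Indeed, both sides vanish if $S'=0$, and otherwise $1\leq S'$ and
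$\rho S'/S\leq\rho S'$. Equality holds when $M=1$, since then $S=1$ and
$S'\in\{0,1\}$.

Given $(\theta,S,\theta')$, the mean of $S'$ is $M\tau(\theta')$. So for every
$g\in L^2(\pi_K)$, inequality \eqref{eq:key} and its case of equality give
\[
\cE_{Q_M}(g)\leq\frac M2\iint\tau(\theta')\min\{1,\rho\}\,
\{g(\theta')-g(\theta)\}^2\,q(d\theta'|\theta)\,\pi_K(d\theta)
=M\,\cE_{Q_1}(g).
\]
Using the test function $g/M$ in \eqref{eq:var}, we find
\[
M\,V(f,Q_M)\;\geq\;2\langle f,g\rangle-\frac1M\,\cE_{Q_M}(g)
\;\geq\;2\langle f,g\rangle-\cE_{Q_1}(g),
\]
where $\langle f,g\rangle=\int fg\,d\pi_K$ for both chains. Under $Q_1$ we have
$S\equiv1$, so every function of the state is a function of $\theta$. The
supremum of the right side over $g\in L^2(\pi_K)$ is therefore $V(f,Q_1)$,
which proves the first assertion. It can be rewritten as
$v(f,Q_1)\leq Mv(f,Q_M)+(M-1)v(f)$, and \eqref{eq:main} follows because
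$v(f)\leq v(f,Q_M)$ when $Q_M$ is nonnegative definite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cx}]
We let the current and the proposed estimate have different laws in
\eqref{eq:var}, and change these laws one at a time.

Dividing the estimators by their common mean preserves the convex order, so we
work with families $W=(W_x)$ of nonnegative weights of mean one. (Points where
the target vanishes are never visited, and we give them weight $1$.) Let $W_1$
and $W_2$ be the families obtained from $T_1$ and $T_2$, and let $r(x,y)$ be
the Hastings ratio for $\mu$ and $q$. The pseudo-marginal kernel $H_W$ has
stationary law $\mu(dx)\,w\,\mathbb P(W_x\in dw)$, and it accepts a move from
$(x,u)$ to $(y,w)$ with probability $\min\{1,r(x,y)w/u\}$. For two families
$U$ and $W$, define
\begin{align*}
L_U(g)&=\int f(x)\,\E[U_x\,g(x,U_x)]\,\mu(dx),\\
D_{U,W}(g,h)&=\frac12\iint
\E\big[\min\{U_x,r(x,y)W_y\}\,\{g(x,U_x)-h(y,W_y)\}^2\big]\,q(dy|x)\,\mu(dx),\\
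B(U,W)&=\sup_{g,h}\big\{L_U(g)+L_W(h)-D_{U,W}(g,h)\big\}.
\end{align*}
The two weights in $D$ are always drawn independently, and $g,h$ range over
measurable functions with finitely many values. Both $L$ and $D$ are then
finite. The detailed balance identity
\[
\min\{u,r(x,y)w\}\,q(dy|x)\,\mu(dx)=\min\{w,r(y,x)u\}\,q(dx|y)\,\mu(dy)
\]
gives $D_{U,W}(g,h)=D_{W,U}(h,g)$, so $B$ is symmetric. We need three further
properties.

\smallskip
(i) \emph{$B(W,W)=V(f,H_W)$.} When $U=W$, the expression being maximized is
concave and symmetric in $(g,h)$, so replacing both functions by $(g+h)/2$
does not decrease it. (This averaging step also appears in
\citealp[Lemma~1]{sherlock}.) For $g=h$ the expression equals
$2\langle f,g\rangle-\cE_{H_W}(g)$. This is continuous on $L^2$, where the
functions with finitely many values are dense, so Lemma~\ref{lem:var} applies.

\smallskip
(ii) \emph{If $U_x\leq_{cx}U'_x$ for all $x$, then $B(U,W)\leq B(U',W)$.} Fix
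$g$ and $h$, and let $F$ be the finite range of $g$. For $t\in F$ the function
\[
\phi_x(u,t)=u f(x)t-\frac12\int
\E\big[\min\{u,r(x,y)W_y\}\,\{t-h(y,W_y)\}^2\big]\,q(dy|x)
\]
is convex in $u\in\mathbb R$, because $\min\{u,c\}$ is concave in $u$. Its
absolute value is at most a constant times $|u|(1+|f(x)|)$. Let $g^*(x,u)$ be
the smallest $t\in F$ that maximizes $\phi_x(u,t)$, which is a measurable
function since $F$ is finite. As $\max_{t\in F}\phi_x(u,t)$ is also convex in
$u$,
\begin{align*}
L_U(g)-D_{U,W}(g,h)
&=\int\E\,\phi_x\big(U_x,g(x,U_x)\big)\,\mu(dx)
\leq\int\E\max_{t\in F}\phi_x(U_x,t)\,\mu(dx)\\
&\leq\int\E\max_{t\in F}\phi_x(U'_x,t)\,\mu(dx)
=L_{U'}(g^*)-D_{U',W}(g^*,h).
\end{align*}
Now add $L_W(h)$ and take the supremum over $g$ and $h$.

\smallskip
(iii) \emph{$B(W^{[\alpha]},W^{[\alpha]})=B(W,W)/(1-\alpha)$.} Put
$\beta=1-\alpha$ and make the invertible substitution
$g(x,w)=\tilde g(x,\beta w)/\beta$, and likewise for $h$. A zero weight
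contributes nothing to $L$ or $D$. Hence
\[
L_{W^{[\alpha]}}(g)=\beta\cdot\beta^{-1}\cdot\beta^{-1}L_W(\tilde g),\qquad
D_{W^{[\alpha]},W^{[\alpha]}}(g,h)
=\beta^2\cdot\beta^{-1}\cdot\beta^{-2}D_{W,W}(\tilde g,\tilde h),
\]
where the three factors come from the probability of keeping the weights, the
rescaling of the weights and the rescaling of the test functions. Both
products equal $1/\beta$.

\smallskip
By symmetry, (ii) applies to either argument of $B$. Therefore
\[
V(f,H_1)=B(W_1,W_1)\leq B(W_2^{[\alpha]},W_1)
\leq B(W_2^{[\alpha]},W_2^{[\alpha]})=\frac{V(f,H_2)}{1-\alpha}.
\]
Equivalently, $(1-\alpha)v(f,H_1)\leq v(f,H_2)+\alpha v(f)$. If $H_2$ is
nonnegative definite, the right side is at most $(1+\alpha)v(f,H_2)$ by
Lemma~\ref{lem:var}.
\end{proof}

\section{Analysis of Non-Uniform Kernels}\label{app:general}

The next statement is contained in Theorem~1 and Corollary~2 of \citet{STL}.
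We show that it also follows from Theorem~\ref{thm:cx}, with the value of
$\alpha$ that \citet{BPSW} chose for the uniform kernel.

\begin{cor}
Proposition~\ref{prop:main} and Corollary~\ref{cor:time} hold for every kernel
$K\geq0$ for which $\pi_K$ is defined.
\end{cor}

\begin{proof}
Fix $\theta$, put $Z_i=\pi(\theta)K(\eta(\dat)-\eta(y_i))$, and take
$\alpha=1-1/M$. The estimators used by $Q_1$ and $Q_M$ are $Z_1$ and
$\bar Z=M^{-1}\sum_iZ_i$. The variable $\bar Z^{[\alpha]}$ equals $\sum_iZ_i$
with probability $1/M$ and is zero otherwise. Let $\phi$ be convex, and
subtract a constant so that $\phi(0)=0$. Then $\phi$ is superadditive on
$[0,\infty)$, so
\[
\E\phi(Z_1)=\frac1M\,\E\sum_i\phi(Z_i)
\leq\frac1M\,\E\,\phi\Big(\sum_iZ_i\Big)=\E\phi(\bar Z^{[\alpha]}).
\]
Thus Theorem~\ref{thm:cx} applies with $H_1=Q_1$ and $H_2=Q_M$. Its two
constants are $1/(1-\alpha)=M$ and $(1+\alpha)/(1-\alpha)=2M-1$.
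\end{proof}

\end{document}
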